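# One Connection Can Change the Annealing Ratio of a Stochastic Binary Network from 1 to Θ(1/n)

Claude

*Autonomous unpublished manuscript*

**Abstract:** The worst-case quality of simulated annealing in Zhao's recurrent stochastic binary network is determined up to a constant factor. The setting is sequential updating, symmetric ±1 weights on a graph without isolated neurons, and connection noise tending to zero. If every neuron has even degree, slow annealing finds a global minimum of the energy. It is shown that two neurons of odd degree can destroy this property. For every δ>0 and all large n, a network with n neurons, m=Θ(n²) connections and exactly two odd degrees is constructed. Some state satisfies at least (1−δ)m connections, but from every initial state slow annealing converges to states that satisfy only m/2+O(n). The order of the second term is optimal, since m/2+n/8 is always attained. Adding one connection makes annealing exact again. The constructed network is dense but not fully connected.

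**Key words:** stochastic binary network; simulated annealing; stationary distribution; approximation ratio

The recurrent stochastic binary network (RSBN) of Zhao [1] takes its randomness from its connections. Zhao argues that its stationary distribution is approximately a Boltzmann-Gibbs distribution, and proposes to minimize the energy by gradually making the connections reliable. For the Metropolis rule, sufficiently slow cooling is known to succeed [2]. For the RSBN, success is expressed in [1] as a hope.

Earlier work does not decide the question. Coolen [3] notes that Gaussian threshold noise generally violates detailed balance, and Neftci et al. [4] measure the sampling error of stochastic synapses numerically. Convergence theorems for noisy annealing [5,6] concern a Metropolis rule whose evaluation noise is negligible beside its temperature. In an RSBN the noise has to serve as the temperature. The perturbation bound of Candogan, Ozdaglar and Parrilo [7] is proportional to the number of states, here 2ⁿ.

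The closest negative results come from game theory. Bergin and Lipman [8] show that state-dependent mutation rates can select any equilibrium. Brown, Borowski and Marden [9] design payoffs for which one communication failure makes log-linear learning arbitrarily bad. In our problem all connections have the same noise law and the same strength, and only the graph and its signs can be chosen.

In this paper we show that the outcome depends on the parity of the degrees, and we find the exact order of the worst case. The main construction uses small gadgets of geometrically increasing weight, as do lower bounds for local search [10]. Its moves preserve threshold constraints, as in constraint logic [11]. The new requirement is that the network must climb from *every* state to states of almost zero energy.

## 1 Definition

**Definition 1.** A *signed RSBN* is a simple graph on $n$ neurons, none isolated, with weights $w_{ij}=w_{ji}\in\{-1,1\}$ on its $m$ connections. At each step a uniformly chosen neuron $i$ takes the spin $\operatorname{sgn}\sum_{j\sim i}W_{ij}S_j$, with ties decided by a fair coin. The $W_{ij}$ are drawn independently at each step. Each equals $-w_{ij}$ with probability $\varepsilon$ and $w_{ij}$ otherwise.

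This is the sequential model of [1] with control parameter $\beta=1-2\varepsilon$. The weights ±1 are exactly those whose noise vanishes at $\beta=1$. Other weights are discussed in Section 6. We write $P_\varepsilon$ for the transition matrix, and $\pi_\varepsilon$ for the stationary distribution when $0<\varepsilon\le1/2$.

A connection is *satisfied* if $w_{ij}S_iS_j=1$ and *broken* otherwise. Put

$$H(S)=-\sum_{\{i,j\}}w_{ij}S_iS_j,\qquad E=H/4,\qquad \lambda_i=S_i\sum_{j\sim i}w_{ij}S_j .$$

A state satisfies $(m-H)/2$ connections. Flipping $i$ changes $E$ by $\Delta E=\lambda_i/2$. If $\lambda_i>0$, the flip needs at least $\lceil\lambda_i/2\rceil$ errors on the satisfied connections of $i$, and that many suffice. So its probability is a polynomial in $\varepsilon$ whose order of vanishing at $0$ is

$$\max(0,\lceil\Delta E\rceil).\tag{1}$$

We call (1) the *cost* of the flip. The cost of a sequence of flips is the sum of their costs. A state is *recurrent* if it is recurrent for $P_0$, which makes exactly the flips of cost zero.

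**Definition 2.** A *cooling schedule* is a nonincreasing sequence $\varepsilon_t\in(0,1/2]$ tending to zero. It is *slow* if $\sum_t\varepsilon_t^{\,n^2}=\infty$. The state at time $t$ is $X_t$, its law is $\mu_t$, and the *annealing ratio* is $\liminf_t\mathbb E[H(X_t)]/H_{\min}$.

For example, $\varepsilon_t=1/\ln(t+8)$ is slow for every $n$. All limits in $t$ or $\varepsilon$ are taken with the network fixed.

## 2 The Stationary Distribution

With even degrees the Boltzmann-Gibbs description is correct up to bounded factors, at temperature $4/\ln(1/\varepsilon)$. This covers every fully connected signed RSBN with an odd number of neurons.

**Theorem 1.** If all degrees of a signed RSBN are even, then

$$\pi_\varepsilon(S)=\Theta\big(\varepsilon^{(H(S)-H_{\min})/4}\big),$$

with constants depending only on the network. Under every slow schedule, $Prob(H(X_t)=H_{\min})\to1$.

*Proof.* Every $\Delta E$ is an integer. By (1), the flip probabilities are within constant factors of $\varepsilon^{\max(0,\Delta E)}/n$. The latter define a chain that is reversible with respect to $\varepsilon^{E(S)}$. The Markov chain tree theorem [12, Chapter 6] states that the stationary probability of $S$ is proportional to the sum, over spanning trees directed towards $S$, of the products of their transition probabilities. So the two stationary distributions agree within constant factors.

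In the $n$ steps after time $t$, the all-plus state is reached from any state with probability at least $\gamma_t=n^{-n}\varepsilon_{t+n}^{\,n^2}$. Thus $e_t=\|\mu_t-\pi_{\varepsilon_t}\|_1$ satisfies

$$e_{t+n}\le(1-\gamma_t)e_t+\sum_{s=t}^{t+n-1}\|\pi_{\varepsilon_{s+1}}-\pi_{\varepsilon_s}\|_1 .$$

The last terms are summable, because $\pi_\varepsilon$ is a bounded rational function and so has bounded variation. The sum of the $\gamma_t$ diverges on each residue class modulo $n$. Therefore $e_t\to0$. □

## 3 Simulated Annealing

We first give a guarantee for arbitrary degrees. Flips of cost zero never raise the energy, so all $\lambda_i\ge0$ in a recurrent state. Such a state is kept with probability at least $1/2$, and hence $\Pi=\lim_MP_0^M$ exists. For fixed $M$ we have $\mu_t=\mu_{t-M}P_0^M+o(1)$, and similarly for $\pi_\varepsilon$. It follows that

$$\mu_t-\mu_t\Pi\to0,\qquad \pi_\varepsilon-\pi_\varepsilon\Pi\to0.\tag{2}$$

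**Theorem 2.** For every signed RSBN and every cooling schedule, $Prob(H(X_t)\le-n/4)\to1$. In particular, the annealing ratio is at least $1/(2n)$.

*Proof.* By (2) it is enough to consider a recurrent state. Let $Z=\{i:\lambda_i=0\}$. Each $i\in Z$ has $s_i\ge1$ satisfied connections and $s_i$ broken ones. No satisfied connection lies inside $Z$, since flipping one end would make $\lambda$ negative at the other. So $i$ has at most $s_i$ neighbours in $Z$.

Following the Caro-Wei argument [13], order $Z$ at random, and let $I$ consist of the neurons that precede all their neighbours in $Z$. Any subset of $I$ can be flipped at zero cost. For $j\notin Z$, flip the members of $I$ joined to $j$ by satisfied connections. Each flip lowers $\lambda_j$ by 2, and $\lambda_j$ must stay nonnegative. Summing over $j$ gives $\sum_j\lambda_j\ge2\sum_{i\in I}s_i$. Taking expectations,

$$\sum_j\lambda_j\ge2\sum_{i\in Z}\frac{s_i}{s_i+1}\ge|Z|.$$

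Also $\sum_j\lambda_j\ge n-|Z|$. Hence $-2H=\sum_j\lambda_j\ge n/2$. The ratio follows from $|H_{\min}|\le n^2/2$. □

Our main result is that the order of this guarantee cannot be improved.

**Theorem 3.** For every $\delta>0$ there are $c,C>0$ such that, for all large $n$, some connected signed RSBN with $n$ neurons and $m\ge cn^2$ connections has the following properties.

1. Exactly two neurons have odd degree, and they are not adjacent.
2. Some state satisfies at least $(1-\delta)m$ connections.
3. There is a set $\mathcal T$ of states, all with $H\ge-Cn$, such that $\pi_\varepsilon(\mathcal T)\to1$ as $\varepsilon\to0$. Moreover, $Prob(X_t\in\mathcal T)\to1$ from every initial state, under every cooling schedule with $\sum_t\varepsilon_t=\infty$.

Thus the worst annealing ratio under slow schedules is $\Theta(1/n)$. By Theorem 1, joining the two odd neurons raises the ratio to 1. No graph has exactly one odd degree, so the number two is also optimal.

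The next lemma reduces property 3 to a statement about costs. It uses the standard reduction of a perturbed chain to its recurrent classes.

**Lemma 1.** The two limits in property 3 hold for any set $\mathcal T$ such that:

(a) every sequence of cost at most 1 from $\mathcal T$ to a recurrent state ends in $\mathcal T$;

(b) every state leads to $\mathcal T$ by a sequence in which each flip either has cost 0, or has cost 1 and starts at a recurrent state.

*Proof.* Write $P_\varepsilon=P_0+\varepsilon Q+O(\varepsilon^2)$. For recurrent classes $A,B$ put $L(A,B)=\nu_AQ\Pi\mathbf 1_B$, where $\nu_A$ is the stationary law of $P_0$ on $A$. The rows of $L$ sum to zero. For $A\ne B$ the entry is nonnegative, and it is positive exactly when a sequence of cost 1 leads from $A$ to $B$. So $L$ generates a continuous-time chain on the classes.

By (a), the classes meeting $\mathcal T$ lie in $\mathcal T$ and form a closed set for $L$. By (b), the expected time $\tau(A)$ to reach them is finite, and $L\tau=-1$ on all other classes. Put $f=\sum_A\tau(A)\Pi\mathbf 1_A$. Then $P_0f=f$ and $\Pi Qf\le-\gamma f$ for some $\gamma>0$. Using (2),

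$$\mu_{t+1}f=\mu_tf+\varepsilon_t\mu_tQf+O(\varepsilon_t^2)\le(1-\gamma\varepsilon_t)\mu_tf+o(\varepsilon_t).$$

Hence $\mu_tf\to0$. The same calculation in stationarity gives $\pi_\varepsilon f\to0$. Since $\tau>0$ outside $\mathcal T$, both limits follow from (2). □

The idea of the construction is as follows. Each odd neuron can be reversed at cost 1, whether this raises or lowers $E$ by $1/2$. Section 4 gives a graph in which these small changes can add up to almost the whole ground state energy. Section 5 adds neurons that prevent the network from sliding back, and a trap that holds it at the top.

## 4 A Graph with Connected Stable States

Fix an even integer $\ell\ge\max(8,2/\delta)$. The signed graph $\Gamma$ has two *ports* $p_0,q_0$ and the following further parts.

- For $1\le k\le K+1$ there are vertices $r_k,r'_k$, a positive *rung* $r_kr'_k$, and negative *input edges* $p_{k-1}r_k$ and $q_{k-1}r'_k$.
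- For $1\le k\le K$ there are vertices $p_k,p'_k,q_k$ and a positive edge $p'_kq_k$.
- For $1\le k\le K$ there are four internally disjoint paths with alternating signs, which form *level* $k$.

| Path | Length | First sign | Last sign |
|---|---|---|---|
| $r_k$ to $p_k$ | $\ell$ | − | + |
| $r_k$ to $p'_k$ | $\ell$ | + | − |
| $r'_k$ to $p_k$ | $\ell-1$ | + | + |
| $r'_k$ to $p'_k$ | $\ell-1$ | − | − |

Each vertex has a *size*. Let $a_1=b_1=1$, $a_{k+1}=2b_k$ and $b_{k+1}=a_k$. The ports have size 1. The vertices $r_k,p_k,p'_k$ have size $a_k$, while $r'_k$ has size $b_k$ and $q_k$ has size $2b_k$. Along the paths the sizes alternate between $a_k$ and $b_k$.

The *mass* of an edge is the product of the sizes of its ends. The input edges, rung and path edges with index $k$ have mass $2^{k-1}$. The two *heavy edges* of level $k$, namely $p_kr_{k+1}$ and $p'_kq_k$, have mass $2^k$.

Given an assignment of spins to $\Gamma$, call a vertex *stable* if its broken edges carry at most half of its incident mass, and *balanced* if they carry exactly half. The table gives two facts.

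**(F1)** In the all-plus assignment, every vertex other than the ports is balanced.

**(F2)** The cycle formed by the rung and the two paths to $p_k$ has $\ell-1$ negative edges. So it always has an odd number of broken edges.

An interior path vertex is stable unless both its edges are broken. For $k\le K$, the vertices $r_k,r'_k$ are stable when they have at most two broken edges. Call a path edge *usable* unless it is the last edge of its path and the adjacent heavy edge is broken. Then $p_k,p'_k$ are stable exactly when all broken path edges are usable.

A path with $e$ usable edges therefore has room for $\lceil e/2\rceil\ge3$ broken edges. Call it *full* if it has that many, and *odd* if $e$ is odd. Of the two paths ending at $p_k$ exactly one is odd, and the same holds at $p'_k$.

**Definition 3.** A level is *jammed* if its rung is broken and all four paths are full. An assignment is *admissible* if all vertices except possibly the ports are stable and no level is jammed.

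The all-plus assignment is admissible, by (F1) and because its rungs are satisfied.

**Lemma 2.** Suppose all non-port vertices are stable and level $k$ is jammed. Then $r_k$ is balanced, and flipping it makes an adjacent path vertex unstable.

*Proof.* A full odd path has its first edge broken. Since the rung is broken, each of $r_k,r'_k$ starts at most one odd path, and hence exactly one. So $r_k$ has exactly two broken edges. Its other path is full with its first edge satisfied, which forces the second edge to be broken. Flipping $r_k$ breaks the first edge too. □

**Lemma 3.** Any two admissible assignments are joined by single-vertex flips through admissible assignments.

*Proof.* Call a set $\mathcal A$ of assignments *free over* a set $B$ of its variables if two conditions hold. First, every assignment to $B$ has a nonempty connected set of extensions in $\mathcal A$, called its *fibre*. Second, any two assignments to $B$ differing in one variable have extensions differing only in that variable.

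Suppose $\mathcal A$ is free over $B$, and another set $\mathcal C$ shares exactly the variables $B$ with it. Their *join* consists of the assignments whose restrictions lie in $\mathcal A$ and $\mathcal C$. Every walk in $\mathcal C$ lifts to the join, between any chosen lifts of its ends. So the join is connected if $\mathcal C$ is connected, and it is free over $B'$ if $\mathcal C$ is.

Fix $k\le K$ and omit this index. Let $\mathcal C$ be the set of assignments to the four paths and to $p_{k-1},q_{k-1},r_{k+1},q$ in which all path vertices, including their ends, are stable and the level is not jammed. Steps 1–4 show that $\mathcal C$ is free over $B'=\{p,p',r_{k+1},q\}$.

*Step 1: normal forms.* Fix the spins in $B'$. We may flip $p_{k-1},q_{k-1}$ to satisfy the input edges. Flipping a balanced interior vertex slides a broken edge along its path. So we can also pack the broken edges of each path into positions $e,e-2,\ldots$, without leaving the fibre. In this *normal form*, a first edge is broken exactly when its path is full and odd.

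A normal form is determined by a triple $(x,x',\rho)$. Here $x$ is the pair of numbers of broken edges on the paths from $r$, $x'$ is the pair for $r'$, and $\rho\in\{0,1\}$ indicates a broken rung. Each pair lies in an integer rectangle with *bottom* $(0,0)$ and with a *top* at which both paths are full. Call a triple *blocked* if $\rho=1$ and either both pairs are at the top, or one is at the top and both its paths are odd.

*Step 2: moves.* We claim that $x$ can be changed by any vector $(\pm1,\pm1)$ within its rectangle, with $\rho$ replaced by $1-\rho$, subject to three conditions:

- the move $(-1,-1)$ starts with $\rho=0$;
- the move $(1,1)$ starts with $\rho=1$;
- the new triple is not blocked.

Start from the normal form. On each path whose count is to fall, slide one broken edge to $r$. A path whose count is to rise is not full, so its first two edges are satisfied. Now one or two of the rung and the two first edges are broken. If only one is, break the input edge at $r$. Then $r$ is balanced, and we flip it. The third condition ensures that $r'$ stays stable and the level is not jammed. The same moves are available for $x'$.

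*Step 3: fibres are connected.* Call a pair *inner* if it is neither the bottom nor the top. An inner pair has an inner neighbour in one of the directions $\pm(1,-1)$.

Suppose $x'$ is inner. Moving it back and forth changes $\rho$ at will, except that $\rho=1$ may be blocked while $x$ is at the top. The only move from the top needs $\rho=0$, and the only move to the top ends with $\rho=0$. Hence $x$ can make every diagonal move, and it can reach every point whose coordinate sum has the same parity. The roles of $x,x'$ can be exchanged.

Suppose neither pair is inner. If $\rho=1$, one pair is at the bottom, since the level is not jammed. Move it by $(1,1)$. If $\rho=0$, one pair is at the top by (F2). Move it by $(-1,-1)$. When both are at the top, choose the moving pair so that the other does not have two odd paths. This is possible because only two paths are odd. In each case the move is allowed and produces an inner pair. So both pairs can always be made inner.

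Now take a starting member and a target member of the fibre, each with both pairs inner. The spins of $p,p'$ fix the parity of the coordinate sum of each pair. Move $x$ to its target with the help of $x'$. Next move $x'$ to its target, while $x$ alternates between its target and an inner neighbour. Return $x$ to its target if necessary. By (F2), $\rho$ now also has its target value.

*Step 4: changing $B'$.* Given the spins in $B'$, choose those of $r,r'$ arbitrarily and satisfy the input edges. Put one or two broken edges on each path, as the spins at its ends require, packed as in Step 1. No path is full, so this is a member of $\mathcal C$.

If a heavy edge is satisfied, the two adjacent path edges are broken, and its end $p$ or $p'$ can be flipped within $\mathcal C$. If a heavy edge is broken, its other end can be flipped within $\mathcal C$. Every flip in $B'$ is one of these or the reverse of one. So $\mathcal C$ is free over $B'$.

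*Step 5: joining the levels.* Let $B_k=\{p_k,q_k,r_{k+1},r'_{k+1}\}$. The assignments to $B_k\cup\{p'_k\}$ in which $q_k$ is stable are free over $B_k$. Indeed, choosing $p'_k$ to satisfy $p'_kq_k$ permits every flip except that of $q_k$, and choosing it to balance $q_k$ permits that flip. Starting from all assignments to $B_0$ and joining these pieces in turn, we obtain a set that is free over $B_K$.

It remains to impose stability at $r_{K+1},r'_{K+1}$. The assignments to $B_K$ with this property are connected: after satisfying both input edges, either vertex can be balanced through its input edge and then flipped. One last join gives the admissible set, which is therefore connected. □

## 5 Construction of the Network

We first build an energy function that may have linear terms, with costs defined by (1). The linear terms are removed at the end. Constants may depend on $\ell$ but not on $K$.

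### 5.1 Blocks and guards

Replace each vertex of $\Gamma$ by a *block* of as many *data neurons* as its size. Replace each edge by all connections between the two blocks, with the sign of that edge. Let $H_0$ be the energy of these connections. There are $n_0=\Theta(2^{K/2})$ data neurons and $\Theta(2^K)$ connections. The ports have degree 1. All other degrees are even, by (F1). Attach to each port two new neurons that form a positive triangle with it. A triangle contributes one unit more to $E$ when its spins are not all equal.

Admissibility consists of one stability constraint for each non-port vertex and one constraint for each level. For a non-port vertex $v$, let $N(v)$ be the set of other vertices that share a constraint with $v$. These sets have bounded size and bounded overlap. We define two kinds of *keys* for $v$.

- A *lock key* is an assignment of a spin to $v$.
- A *release key* is an assignment to $N(v)$ that balances $v$, and under which the statement "all constraints involving $v$ hold" has the same truth value for both spins of $v$.

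A key $\kappa$ *watches* the blocks to which it assigns spins. Let $d_\kappa$ be the number of neurons in those blocks that disagree with it. Add a neuron $y_\kappa$ for each key and a neuron $z_v$. We write their values as 0 (off, spin −1) and 1 (on, spin +1). The *guard* of $v$ has energy

$$G_v=\sum_{\kappa\text{ lock}}y_\kappa(d_\kappa-1+z_v)+\sum_{\kappa\text{ release}}y_\kappa(d_\kappa-z_v)+\sum_{\{\kappa,\kappa'\}}y_\kappa y_{\kappa'},\tag{3}$$

where the last sum is over pairs of distinct keys of $v$ of the same kind. The *selected* kind is lock if $z_v=0$ and release if $z_v=1$. At most one key of each kind has $d_\kappa=0$.

In this subsection, $E$ is the sum of $H_0/4$, the triangle terms and all $G_v$. A *rounding* of a state chooses for each block a spin that occurs in it.

**Definition 4.** A state is *regular* if:

(i) each triangle has equal spins;

(ii) every key that is on has $d_\kappa=0$;

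(iii) every guard has a key of its selected kind on;

(iv) every rounding is admissible.

**Lemma 4.** A flip of cost zero from a regular state has $\Delta E=0$ and gives a regular state. Hence regular states are recurrent.

*Proof.* Flipping a port adds 1 through its triangle, changes $H_0/4$ by $\pm1/2$, and does not lower any $G_v$. Flipping another triangle neuron adds 1. These flips have positive cost.

Turning on a key with $d_\kappa>0$ adds at least $d_\kappa$. For the selected kind this uses (iii) and the last sum in (3). Turning off the selected key adds 1. An unselected key with $d_\kappa=0$ flips with $\Delta E=0$ and preserves regularity. Flipping $z_v$ adds 1 unless a key of the other kind is on, in which case $\Delta E=0$ and regularity is preserved.

Finally, consider a data neuron in a non-port block $v$. The change in $H_0$ is linear in the mean spins of the neighbouring blocks. It is nonnegative for every rounding of them by (iv), and so it is nonnegative. The guards add the number of keys that are on and watch $v$. For the cost to be zero, both changes must vanish. Then (ii) and (iii) persist. Also no lock key of $v$ is on, so a release key of $v$ is on. Every rounding agrees with this key, and its definition shows that (iv) persists. □

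For an assignment $\sigma$ to $\Gamma$, define the *rest state* $R(\sigma)$ as follows. All blocks are uniform with spins $\sigma$, the triangles agree with their ports, all $z_v=0$, and only the agreeing lock keys are on. If $\sigma$ is admissible, $R(\sigma)$ is regular.

**Lemma 5.** Every state leads to the rest state of the all-plus assignment by a sequence in which each flip either has cost 0, or has cost 1 and starts at a regular state.

*Proof.* Write $\sigma^v$ for $\sigma$ with $v$ flipped.

(A) *Every state leads to a rest state at zero cost.* The energy is affine in the number of plus spins in any one block. So the blocks can be made uniform in turn without raising it. Keep them fixed from now on, and make the triangles agree with their ports. In each guard, turn off the disagreeing keys, turn on the agreeing lock key, set $z_v=0$, and turn off any remaining release key. By (3), no step raises $E$.

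(B) *If $\sigma$ agrees with a release key of $v$, then $R(\sigma)$ leads to $R(\sigma^v)$ at zero cost.* Turn on that key, set $z_v=1$ and turn off the lock key. Now no key that is on watches $v$, and $v$ is balanced. Flip its neurons one by one, and finish as in (A).

(C) *If $\sigma$ is not admissible, then $R(\sigma)$ leads at zero cost to a rest state with smaller $H_0$.* Suppose a non-port vertex $v$ is unstable. Its neurons have even degree in the data graph, so flipping each of them lowers $H_0/4$ by at least 1. The lock key adds exactly 1. Thus the whole block can be flipped at zero cost, and we finish as in (A). If there is no such vertex, some level $k$ is jammed. By Lemma 2, $r_k$ is balanced, and for each of its spins some constraint involving it fails. So (B) applies to $r_k$ and brings us to the first case.

By (A) and (C) we reach $R(\sigma)$ with $\sigma$ admissible. By Lemma 3, it remains to pass from $R(\sigma)$ to $R(\sigma^v)$ when both assignments are admissible. If $v$ is not a port, it is stable with either spin. It is therefore balanced, and (B) applies. If $v$ is a port, flip the other two neurons of its triangle and then the port. The energy changes are $1$, $0$ and $-1\pm1/2$, so the costs are $1,0,0$. □

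### 5.2 The trap and the reference neurons

*Proof of Theorem 3.* Let $D=O(1)$ be the largest number of keys watching one block. Let $g$ be the number of data neurons with spin −1. Add $D+4$ *trap neurons* with values in $\{0,1\}$, and add the term $u(g-1)$ to $E$ for each such neuron $u$.

**Removing the linear terms.** Write $4E$ as a polynomial in spins. Each of its nonzero quadratic coefficients is ±1, so the quadratic part is the energy of a signed graph. The guards and the trap contribute $O(n_0)$ connections, and linear terms $h_iS_i$ with integer $h_i$ and $\sum_i|h_i|=O(n_0)$. We have

$$4yy'=1+S+S'+SS',\qquad 4y=2+2S,$$

and the same identities up to signs for complemented variables. So $h_i$ has the parity of the number of guard and trap connections at $i$.

Attach $|h_i|$ new *leaves* to $i$, each with weight $-\operatorname{sgn}h_i$. Join every leaf to each of five new *hubs* with weight +1. When all leaves and hubs have spin +1, the resulting network has $H/4=E+\text{constant}$.

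The leaves have degree 6. Among the earlier neurons only the ports have odd degree. The five hubs have equal degrees, which must be even because the sum of all degrees is even. The network is connected, has $\Theta(n_0)$ neurons and $\Theta(n_0^2)$ connections, and has property 1.

From any state, the hubs can be made equal at zero cost as in (A), and then the leaves can be made to agree with them. After this, flipping a leaf or a hub costs at least 2. Reversing all spins is a symmetry, so in checking Lemma 1 we may take their common spin to be +1.

**The trap.** Let $\mathcal T$ consist of the states in which all data neurons, trap neurons, leaves and hubs have spin +1, together with the negatives of these states. By (F1), $H_0=1$ on $\mathcal T$. There are only $O(n_0)$ other connections, so $H\ge-O(n_0)$ on $\mathcal T$.

While $g=0$, turning off a trap neuron costs 1. If at most one trap neuron is off, flipping a data neuron changes $E$ by at least

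$$(D+3)-D-1-\tfrac12=\tfrac32 .$$

The four terms come from the trap, the guards, a triangle and $H_0$. So $g$ stays zero along any sequence of cost at most 1 from $\mathcal T$. At a recurrent endpoint all trap neurons are on, since turning one on lowers $E$. This proves condition (a) of Lemma 1.

If $g\le1$, we reach $\mathcal T$ at zero cost by turning on all trap neurons and then flipping the remaining data neuron, if there is one. If $g\ge2$, a trap neuron can be turned off at zero cost but cannot be turned on at zero cost. In that case turn them all off and follow the sequence of Lemma 5. Stop at the first state from which $\mathcal T$ can be reached at zero cost.

From an earlier state of this sequence, flips of cost zero never reach $g\le1$, so the trap neurons stay off. By Lemma 4, the earlier regular states are therefore recurrent in the whole network. This proves condition (b), and property 3 follows.

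**The optimum.** In each level delete the rung, one edge of the path from $r_k$ to $p'_k$, and one edge of the path from $r'_k$ to $p_k$. What remains of $\Gamma$ is a tree, so all its edges can be satisfied. The deleted edges carry at most a fraction $3/(4\ell-2)<\delta/2$ of the mass. The $O(n_0)$ connections outside $H_0$ are a vanishing fraction of $m$. This proves property 2 for large $K$.

**All large sizes.** Choose the largest $K$ that uses at most $n-8$ neurons, so that $n=O(n_0)$. A dummy neuron $y$ with energy $y$ or $2y$ accounts for three or five neurons, including its leaves. It turns off at zero cost and cannot turn on at zero cost, so it affects none of the arguments. Every integer at least 8 is a sum of threes and fives, and hence the total can be made exactly $n$. □

Faster cooling gives no guarantee either. Flips of cost zero cannot leave $\mathcal T$. So if $\sum_t\varepsilon_t<\infty$, the network enters $\mathcal T$ and stays there forever with positive probability.

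## 6 RSBNs and Boltzmann Machines

Consider a Boltzmann machine with the weights of Theorem 3, at temperature $4/\ln(1/\varepsilon)$. Its flip probabilities have exponent $\max(0,\Delta E)$. The two networks compare as follows.

- Their exponents are equal at $n-2$ neurons and differ by at most $1/2$ at the other two.
- Their zero-noise dynamics are identical.
- As $\varepsilon\to0$, the stationary Boltzmann machine satisfies at least a fraction $1-\delta$ of the connections. The stationary RSBN satisfies $1/2+O(1/n)$, while a uniformly random state satisfies $1/2$ on average.

With fractional weights, noise remains at $\beta=1$ and failure is much easier to arrange, even with full connectivity. For even $n\ge4$, take two cliques of size $n/2$ and a perfect matching between them, all of weight 1. Give every other pair the weight $-1+1/n$. In [1] a connection is a ±1 variable of mean $\beta w_{ij}$. So at $\beta=1$ each neuron has $n/2$ reliable connections and $n/2-1$ unreliable ones.

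The two constant states are then absorbing. One of them can be reached from every state, since a neuron can copy any reliable neighbour with positive probability. By the argument for (2), annealing converges to them. Their energy exceeds $-n$, whereas giving the cliques opposite spins yields $-n^2/2+O(n)$. Theorem 3 shows that a loss of the same order remains when the noise is identical on all connections and vanishes completely.

## 7 Conclusions

Slow annealing in a sequential RSBN with symmetric ±1 weights has been shown to be exact when all degrees are even. Over all graphs without isolated neurons its worst ratio is $\Theta(1/n)$, and this order is attained by deleting one connection from a network with even degrees. The results concern the limit of vanishing noise in a fixed network and give no polynomial bound on the annealing time. The worst ratio for fully connected ±1 networks with an even number of neurons remains open.
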